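# A Counting Proof for the Age-of-Information Distribution in Clocked Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schöffauer and Wunder determined the distribution of the Age-of-Information when updates are generated, transmitted and read periodically, with three integer periods that have no factor common to all three. For synchronized clocks and instant, lossless transmission, they showed that the distribution is a superposition of explicit arithmetic progressions. We prove this theorem by a single count, without auxiliary lemmas, and show that the stated period is the least one. The same count gives the distribution in their extended model, with clock offsets and unit delays, for each fixed number of failed transmissions.

## I. Introduction & Related Research

A controller can only act on the last measurement that has reached it. The Age-of-Information (AoI) is the time that has passed since this measurement was taken. Even without randomness, the AoI can look irregular. If a sensor measures every 18 slots, a network forwards every 4 slots and a controller reads every 3 slots, the controller sees the ages 0, 3, 6, 9, 12, 15, 18, 3, 6, 9, 12, 15, and then the pattern repeats.

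Schöffauer and Wunder [1] found the structure behind such patterns: the ages in one period split into arithmetic progressions of equal length and step size. Their proof follows the phases of the sensor clock and the network clock separately. It uses three lemmas, which determine the phases that occur, the phases that occur together, and the way a shifted progression wraps around a modulus.

Our **contribution** is a proof that needs none of these lemmas. We pair each age with the time since the last transmission. No pair repeats within a period, and every pair belongs to an explicit list that is exactly one period long. Hence every entry of the list occurs once, which is the theorem. The argument also proves the second theorem of [1], which is stated there without a separate proof.

As for **related research**, the queueing analysis of the AoI goes back to [2], and ages observed only at decision or query instants are studied in [3], [4]. Chains of periodic tasks are also analyzed in the real-time literature on Logical Execution Time [5]–[7], with [7] using ring algebra for a producer–consumer pair. No result from these works is used here. The only earlier proof of the theorem that we know is the one in [1]. The result also appears in the cumulative dissertation [8], of which we have seen only the abstract.

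The models, the formulas, the auxiliary sequence $(\eta_k)$ and the idea of sorting cycles by their residue modulo $a$ are due to [1]. Deducing surjectivity from injectivity is the device of the textbook proof of the Chinese remainder theorem, and [1] uses it inside its first two lemmas. What is new is to apply it once, to a pair that already contains the age.

Our **notation** is as follows:

- $x \bmod y$ is the remainder in $\{0,\dots,y-1\}$, also for negative $x$.
- $\langle y,x,X\rangle$ is the progression $\{y,\,y+x,\,\dots,\,y+(X-1)x\}$.
- Unions are unions of multisets, so multiplicities add.
- $z=x\pm y$ means $|z-x|\le y$.

## II. Basic System Model

Time is divided into integer slots. Agent B creates an update at each multiple of $B'$. The network forwards the newest update at each multiple of $N'$, without delay or loss. Agent A reads the newest forwarded update at the start $kA'$ of its cycle $k\in\mathbb Z$.

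As in [1], we assume throughout that $\gcd(A',B',N')=1$, which can be arranged by rescaling time. The periods then factor into positive integers as

$$
\begin{gathered}
A'=Abn,\qquad B'=Bab,\qquad N'=Nan,\\
a=\gcd(B',N'),\qquad b=\gcd(A',B'),\qquad n=\gcd(A',N').
\end{gathered}
\tag{1}
$$

Let $\eta_k$ be the time since the last transmission at the start of cycle $k$. The AoI $\alpha_k$ is $\eta_k$ plus the age that the update had when it was transmitted:

$$
\eta_k=kA'\bmod N',\qquad
\alpha_k=\eta_k+\big((kA'-\eta_k)\bmod B'\big).
\tag{2}
$$

## III. Extended System Model

The extended model of [1] makes three changes:

- The clocks of agent B and of the network are shifted by integers $\Delta_B$ and $\Delta_N$.
- Creating an update takes one slot, and so does transmitting it.
- Each transmission succeeds independently with probability $p\in(0,1]$.

Suppose that, as seen from cycle $k$, the last $l\ge 0$ transmissions failed and the one before them succeeded. That transmission began $s=lN'+1+((kA'-\Delta_N-1)\bmod N')$ slots ago. It carried an update that then had age $1+((kA'-s-\Delta_B-1)\bmod B')$. With the constants

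$$
u=\Delta_N+1,\qquad v=\Delta_B+2+lN',
$$

the sum of these two times is

$$
\begin{gathered}
\dot\alpha^{[l]}_k=2+lN'+y_k,\qquad\text{where}\\
x_k=(kA'-u)\bmod N',\qquad
y_k=x_k+\big((kA'-v-x_k)\bmod B'\big).
\end{gathered}
\tag{3}
$$

The actual AoI $\dot\alpha_k$ equals $\dot\alpha_k^{[l]}$ for a random $l$, which has probability $p(1-p)^l$. In both models, $\mathbb E$ denotes the average over $aBN$ consecutive cycles and, where present, over the failures.

## IV. Results for the Basic Model

The main theorem of [1] reads as follows. All proofs are in the appendix.

**Theorem 1.** *In the basic model, $(\alpha_k)$ has least period $aBN$, and any $aBN$ consecutive elements form the multiset*

$$
\bigcup_{\substack{0\le i<a\\ 0\le j<N}}\langle c_{ij},\,ab,\,B\rangle,
\tag{4}
$$

*where*

$$
\begin{aligned}
e_{ij}&=(iA'\bmod an)+jan,\\
c_{ij}&=(iA'\bmod ab)+\left\lceil\frac{e_{ij}-(iA'\bmod ab)}{ab}\right\rceil ab .
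\end{aligned}
\tag{5}
$$

In words, $c_{ij}$ is the least integer that is at least $e_{ij}$ and congruent to $iA'$ modulo $ab$.

The table shows the example from the introduction, where $(A',B',N')=(3,18,4)$, $a=2$, $b=3$, $n=1$, $B=3$ and $N=2$. Ages repeat within the twelve cycles, but the pairs $(\eta_k,\alpha_k)$ do not.

| $(i,j)$ | $\eta_k=e_{ij}$ | ages $\langle c_{ij},6,3\rangle$ | attained in cycles $k$ |
|---|---|---|---|
| $(0,0)$ | 0 | 0, 6, 12 | 0, 8, 4 |
| $(0,1)$ | 2 | 6, 12, 18 | 2, 10, 6 |
| $(1,0)$ | 1 | 3, 9, 15 | 7, 3, 11 |
| $(1,1)$ | 3 | 3, 9, 15 | 1, 9, 5 |

The estimates that [1] draws from the theorem also follow from the count.

**Corollary 1.** *In the basic model, put $M=(B'+N'-n)/2$. Then*

$$
\mathbb E[\alpha_k]=M\pm\frac{ab}{2},\qquad \max_k\alpha_k\le 2M .
$$

*Unless $a=B=N=1$, approximating the mean by $M$ has relative error at most $ab/(2M-ab)$.*

## V. Results for the Extended Model

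The offsets and delays change only the starting points of the progressions.

**Theorem 2.** *In the extended model, fix $l\ge0$. Then $aBN$ is a period of $(\dot\alpha_k^{[l]})$, and any $aBN$ consecutive elements form the multiset*

$$
\bigcup_{\substack{0\le i<a\\ 0\le j<N}}\langle c^{[l]}_{ij},\,ab,\,B\rangle,
\tag{6}
$$

*where, with $r_i=(iA'-v)\bmod ab$,*

$$
c^{[l]}_{ij}=2+lN'+r_i+\left\lceil\frac{((iA'-u)\bmod an)+jan-r_i}{ab}\right\rceil ab .
\tag{7}
$$

Here "period" cannot be strengthened to "least period". For $A'=B'=3$, $N'=2$ and $\Delta_B=\Delta_N=l=0$ we have $aBN=2$, yet (3) gives $\dot\alpha_k^{[0]}=3$ for every $k$.

**Corollary 2.** *In the extended model, put*

$$
K=2+\big((-\Delta_N-1)\bmod n\big),\qquad \dot M=M+K+\frac{1-p}{p}N' .
$$

*Then $\mathbb E[\dot\alpha_k]=\dot M\pm ab/2$, and approximating the mean by $\dot M$ has relative error at most $ab/(2\dot M-ab)$. If $p<1$ and $0<\sigma<1$, then for each fixed $k$, with probability at least $\sigma$,*

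$$
\dot\alpha_k\le 2M+K+N'\left(\left\lceil\frac{\ln(1-\sigma)}{\ln(1-p)}\right\rceil-1\right).
\tag{8}
$$

In [1], bound (8) is worded for all $k$. It must be read one cycle at a time, because for $p<1$ arbitrarily long runs of failures occur almost surely.

## VI. Conclusion

Both distribution theorems of [1] come from one count. We only check that no pair repeats and that no pair lies outside the list, so there is no need to work out which clock phases meet. This replaces the first two lemmas of [1]. We also locate the age directly in a window that starts at $\eta_k$, so no progression wraps around a modulus. This removes the third lemma.

## VII. Appendix

### Proof of Theorem 1

By (2), $(\eta_k,\alpha_k)$ is the unique pair of integers with

$$
\begin{aligned}
\eta_k&\equiv kA'\pmod{N'}, &\qquad 0&\le\eta_k<N',\\
\alpha_k&\equiv kA'\pmod{B'}, &\qquad \eta_k&\le\alpha_k<\eta_k+B'.
\end{aligned}
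\tag{9}
$$

*Step 1: when a pair repeats.* By (9), cycles $k$ and $k+d$ have the same pair if and only if $N'$ and $B'$ both divide $dA'$. Since $\gcd(A',N')=n$ and $\gcd(A',B')=b$, this says that $aN$ and $aB$ both divide $d$. Since $\gcd(B',N')=a$ makes $B$ and $N$ coprime, it is equivalent to $aBN\mid d$.

*Step 2: which pairs can occur.* Let $i=k\bmod a$. Both $an$ and $ab$ divide $aA'$, so (9) gives

$$
\eta_k\equiv iA'\pmod{an},\qquad \alpha_k\equiv iA'\pmod{ab}.
$$

The two windows in (9) have lengths $N\cdot an$ and $B\cdot ab$. By (5), therefore,

$$
\eta_k=e_{ij},\qquad \alpha_k=c_{ij}+m\,ab
$$

for some $0\le j<N$ and $0\le m<B$. Call $(i,j,m)$ the label of cycle $k$.

*Step 3: the count.* The label determines the pair, so by Step 1 any $aBN$ consecutive cycles have different labels. There are only $aBN$ labels, so each occurs exactly once. This is (4).

By Step 1, $aBN$ is a period. Any period $d$ satisfies $\alpha_d=\alpha_0=0$, hence $\eta_d=0=\eta_0$ by (9), hence $aBN\mid d$ by Step 1. ∎

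### Proof of Theorem 2

By (3), the pair $(x_k,y_k)$ is characterized by (9) with $kA'$ replaced by $kA'-u$ in the first line and by $kA'-v$ in the second. The constants $u$ and $v$ cancel when two cycles are compared, so Step 1 is unchanged and $aBN$ is a period.

Step 2 now gives $x_k\equiv iA'-u\pmod{an}$ and $y_k\equiv iA'-v\pmod{ab}$. Therefore

$$
x_k=((iA'-u)\bmod an)+jan,\qquad y_k=\gamma_{ij}+m\,ab
$$

with $0\le j<N$ and $0\le m<B$, where $\gamma_{ij}$ is the least integer that is at least $x_k$ and congruent to $iA'-v$ modulo $ab$. By (7), $c_{ij}^{[l]}=2+lN'+\gamma_{ij}$. Step 3 shows that each label occurs once, which is (6). ∎

### Proof of Corollaries 1 and 2

The proof of Theorem 2 analyzes $(x_k,y_k)$ for arbitrary integers $u$ and $v$. The case $u=v=0$ is the basic model, with $y_k=\alpha_k$. Put $\rho=(-u)\bmod n$.

Since $n$ divides $A'$ and $N'$, every $x_k$ lies in $\langle\rho,n,aN\rangle$. As in Step 1, $x_k=x_{k+d}$ if and only if $aN\mid d$. So $aN$ consecutive cycles take each of these values once. Thus $x_k$ has mean $\rho+(N'-n)/2$ and maximum $\rho+N'-n$.

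For fixed $(i,j)$, the differences $y_k-x_k$ over one period form a progression $\langle w,ab,B\rangle$ with $0\le w<ab$. They are all below $B'$, and their mean is $w+(B'-ab)/2=B'/2\pm ab/2$. Adding the two parts gives

$$
\mathbb E[y_k]=M+\rho\pm\frac{ab}{2},\qquad y_k\le 2M+\rho .
\tag{10}
$$

For $u=v=0$, these are the first two claims of Corollary 1.

In the extended model, $K=2+\rho$. Add $2+lN'$ to the mean in (10) and average with the weights $p(1-p)^l$, under which $l$ has mean $(1-p)/p$. This gives $\mathbb E[\dot\alpha_k]=\dot M\pm ab/2$.

For (8), let $\lambda=\lceil\ln(1-\sigma)/\ln(1-p)\rceil$. The event $l\le\lambda-1$ has probability $1-(1-p)^\lambda\ge\sigma$, and on this event (3) and (10) give (8).

Finally, the relative errors follow on dividing $ab/2$ by the lower bounds $M-ab/2$ and $\dot M-ab/2$ for the means. Since $2M-ab=(B-1)ab+n(aN-1)$, the first lower bound is positive unless $a=B=N=1$, and the second is always positive. ∎
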